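\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\M}{{\mathcal M}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large The smallest size in the Ewens--Pitman partition:\\[1mm]
an elementary proof}

\vspace{1cm}

{\bf Abstract}
\end{center}

Consider the Ewens--Pitman partition of $n$ elements with fixed parameters
$0<\alpha<1$ and $\theta>-\alpha$. Mano used singularity analysis to find the
asymptotic probability that every block has size at least $r$, where $r\ge2$
and $r=o(n)$. We give a short proof of this theorem, which consists of deleting
a largest block and applying dominated convergence once. It uses neither
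contour integrals nor estimates of convolution powers, and it covers all
$2\le r\le n$ at the same time. As by-products, the relative error is shown to
be $O(n^{-\alpha})$ uniformly in this range, and the conditional law of the
remaining blocks is approximated with the same accuracy.

\vspace{.5cm}

\noindent
2020 Mathematics Subject Classification: 60C05, 05A17, 62G32

\vspace{.2cm}

\noindent
Keywords: random partition, smallest block, Gibbs partitions, the Ewens--Pitman
partition, Sibuya's distribution.

\section{Introduction}

The Ewens--Pitman partition \cite{Ewens1972,Pitman1995} is a basic model of
clustering in population genetics, Bayesian nonparametrics and combinatorial
probability (see \cite{Arratia2003,Pitman2006}). When its parameter $\alpha$ is
positive, a sample of size $n$ typically has a number of singletons of order
$n^\alpha$. The absence of small blocks is then a rare event, and its
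probability is the subject of this paper.

We first fix the notation. Throughout, $0<\alpha<1$ and $\theta>-\alpha$ are
fixed, and $\beta:=1+\theta/\alpha>0$. Write $(x)_i=x(x+1)\cdots(x+i-1)$ and
$(x)_0=1$, and put
\begin{equation}
p_j:=(-1)^{j+1}\binom{\alpha}{j}=\frac{\alpha(1-\alpha)_{j-1}}{j!},
\qquad s_r:=\sum_{j\ge r}p_j,\qquad j,r\ge1.
\label{sibuya}
\end{equation}
Letting $\xi\uparrow1$ in $\sum_jp_j\xi^j=1-(1-\xi)^\alpha$ shows that the
positive numbers $p_j$ sum to one. They form Sibuya's distribution
\cite{Sibuya1979}. In particular, $s_2=1-\alpha<1$.

An integer partition is identified with its sequence of multiplicities
$m=(m_1,m_2,\dots)$, where $m_j$ counts the parts equal to $j$. It has
$k(m):=\sum_jm_j$ parts, whose total is $t(m):=\sum_jjm_j$. For a partition
$\Pi_n$ of $\{1,\dots,n\}$, let $|\Pi_n|$ be the number of blocks, $|\Pi_n|_j$
the number of blocks of size $j$, and $S_n$ the smallest block size. The
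Ewens--Pitman partition is the exchangeable random partition with
\begin{equation}
\PP(|\Pi_n|_j=m_j,\ j\ge1)=\frac{n!}{\alpha(1+\theta)_{n-1}}\,
(\beta)_{k(m)-1}\prod_{j\ge1}\frac{p_j^{m_j}}{m_j!},\qquad t(m)=n.
\label{EP}
\end{equation}
This is the usual sampling formula, written in a form that includes $\theta=0$.

Extreme sizes in this family have been studied by several methods. In the
boundary case $\alpha=0$, the numbers of small blocks converge to independent
Poisson variables, and this determines the limit law of the smallest size
\cite{Arratia2003}. For the largest size we refer to \cite{Pitman2006} and to
the recent martingale approach of \cite{Bercu2026}. For the smallest size with
$0<\alpha<1$, Mano \cite[Theorem~4.3]{Mano} showed that $\PP(S_n\ge r)$ is
asymptotic to an explicit function of $r$ times $n^{-\theta-\alpha}$ when
$r\ge2$ and $r=o(n)$. This is the result announced in the introduction of
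\cite{Mano}, and it is the one we reprove. Mano's proof writes the probability
as a Cauchy integral, excludes zeros of an auxiliary function from the closed
unit disk, and expands the integrand along a Hankel contour in the manner of
Flajolet and Odlyzko \cite{FlajoletOdlyzko1990}. For fixed $r$, the result can
also be deduced from the composition theorem for subexponential sequences,
which goes back to Chover, Ney and Wainger \cite{Chover1973}; see
Remark~\ref{rem:compare}.

Our proof works directly with \eqref{EP}. Deleting a largest block leaves an
integer partition whose probability, divided by the probability of a single
block, is a weight independent of $n$ times an explicit factor. When there are
no singletons, this factor tends to one and is at most the cube of the number
of blocks. Summing over the integer partitions gives the theorem. The threshold
$r$ only restricts the range of summation, so the convergence is uniform in $r$.

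The ingredients have precedents. Convergence of what remains after the largest
component is removed was studied by Gourdon \cite{Gourdon1998}, Barbour and
Granovsky \cite{BarbourGranovsky2005}, and Ferrari, Landim and Sisko
\cite{Ferrari2007}. The closest work is that of Stufler
\cite{Stufler2018,Stufler2022}, who proved such convergence for general Gibbs
partitions from the asymptotics of their normalizing constants. Our limiting
weights are a special case of the Boltzmann weights found there, but we argue in
the opposite direction and obtain the normalizing constant from the remainder.
Domination by a polynomial in the number of summands is a standard device for
renewal sequences and randomly stopped sums (see, for example,
\cite[Appendix~A]{Giacomin2007} and \cite{Bloznelis2019}), as is bounding the
largest summand below by the average. The contribution here is to apply these
devices to the individual terms of \eqref{EP}, which removes the need for any
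intermediate limit theorem.

Section~2 gives two exact identities for the remaining blocks. Section~3 states
Mano's theorem in uniform form, followed by an error bound. The proofs are
collected in Section~4.

\section{Sizes of the remaining blocks}

Delete one block of maximal size from $\Pi_n$, and let $R_n$ be the sequence of
multiplicities of the other block sizes. It does not depend on how ties are
broken. Let $\M_r$ be the countable set of all integer partitions with no part
smaller than $r$, including the empty partition $m=0$. Then
\begin{equation}
\{S_n\ge r\}=\{R_n\in\M_r\},\qquad r\le n.
\label{event}
\end{equation}
Indeed, both events occur if $\Pi_n$ has a single block, and otherwise the
deletion does not change the smallest size.

By \eqref{EP} and the standard estimate
$\Gamma(n+a)/\Gamma(n+b)=n^{a-b}(1+O(n^{-1}))$, the probability of a single
block is
\begin{equation}
c_n:=\frac{n!\,p_n}{\alpha(1+\theta)_{n-1}}
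=\frac{(1-\alpha)_{n-1}}{(1+\theta)_{n-1}}
=\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)}\,n^{-\theta-\alpha}
\bigl(1+O(n^{-1})\bigr).
\label{cn}
\end{equation}
We compare the law of $R_n$ with the weights
\begin{equation*}
\mu(m):=(\beta)_{k(m)}\prod_{j\ge1}\frac{p_j^{m_j}}{m_j!}.
\end{equation*}
The following identities are verified in Subsection~\ref{sub:exact}.

\begin{lem}\label{lem:exact}
For $r\ge2$ and $k\ge0$,
\begin{equation}
\sum_{m\in\M_r,\ k(m)=k}\mu(m)=\frac{(\beta)_k}{k!}s_r^k,
\qquad
\sum_{m\in\M_r}\mu(m)=(1-s_r)^{-\beta}.
\label{mass}
\end{equation}
For every integer partition $m$ we have $\PP(R_n=m)=c_n\,\mu(m)W_n(m)$, where,
with $l=n-t(m)$,
\begin{equation}
W_n(m):=
\begin{cases}
\dfrac{p_l}{(m_l+1)\,p_n}&\text{if $l\ge1$ and no part of $m$ exceeds $l$},\\[3mm]
0&\text{otherwise}.
\end{cases}
\label{W}
\end{equation}
\end{lem}

\section{Asymptotic behavior of the smallest size}

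For $r=o(n)$ the next theorem is Theorem~4.3 of \cite{Mano}. The uniform
statement also contains the case $r\sim xn$, which is treated separately there
(Corollary~4.2, for positive $\alpha$). The proof is in
Subsection~\ref{sub:main}.

\begin{thm}\label{thm:main}
Let $0<\alpha<1$ and $\theta>-\alpha$. As $n\to\infty$, uniformly in
$2\le r\le n$,
\begin{equation}
\PP(S_n\ge r)\sim\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)}
\Biggl\{\sum_{j=1}^{r-1}p_j\Biggr\}^{-1-\frac{\theta}{\alpha}}
n^{-\theta-\alpha}.
\label{main}
\end{equation}
In particular, if $n,r\to\infty$ with $r\le n$, then
\begin{equation}
\PP(S_n\ge r)\sim\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)}\,n^{-\theta-\alpha}.
\label{main2}
\end{equation}
\end{thm}

\begin{rem}\label{rem:compare}
The route through subexponential sequences starts from the identity
\begin{equation*}
\PP(S_n\ge r)=\frac{c_n}{p_n}\,[\xi^n]\,F\Bigl(\sum_{j\ge r}p_j\xi^j\Bigr),
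\qquad F(x):=\int_0^x(1-y)^{-\beta}dy.
\end{equation*}
For fixed $r\ge2$, the composition theorem (\cite{Chover1973}; see also
\cite{Stufler2018}) says that this coefficient is asymptotic to $F'(s_r)p_n$.
All of the asymptotic analysis is then contained in the cited theorem. The
usual real-variable argument checks the asymptotics of the two-fold
convolution, extends them to $k$-fold convolutions by induction, proves a bound
uniform in $k$ by a second induction, and sums over $k$
(cf.\ \cite{Asmussen2003}). Growing $r$ needs a further step, for instance
monotonicity in $r$. The proof below requires only a summation.
\end{rem}

The inequalities in the proof also give a rate of convergence and describe the
partition on the rare event. For $r\ge2$, let $\nu_r(m):=(1-s_r)^\beta\mu(m)$,
$m\in\M_r$. By \eqref{mass}, this is a probability distribution. Under it, the
number of parts has the negative binomial probabilities
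$(1-s_r)^\beta(\beta)_ks_r^k/k!$. Given their number, the parts form an
unordered independent sample from $(p_j/s_r)_{j\ge r}$. The next proposition,
proved in Subsection~\ref{sub:rate}, is not needed for Theorem~\ref{thm:main}.

\begin{pro}\label{pro:rate}
Let $0<\alpha<1$ and $\theta>-\alpha$. Uniformly in $2\le r\le n$, the ratio of
the two sides of \eqref{main} is $1+O(n^{-\alpha})$, and
\begin{equation}
\sum_{m\in\M_r}\bigl|\PP(R_n=m\mid S_n\ge r)-\nu_r(m)\bigr|=O(n^{-\alpha}).
\label{tv}
\end{equation}
The implied constants depend only on $\alpha$ and $\theta$. In the first
assertion, the order $n^{-\alpha}$ is attained at $r=n$.
\end{pro}

\begin{rem}
For fixed $r$, the convergence of the left side of \eqref{tv} to zero is a
special case of Stufler's limit theorem for the remainder \cite{Stufler2018}.
It explains the factor $(1-s_r)^{-\beta}$ in \eqref{main}: its reciprocal
$\nu_r(0)$ is the limiting conditional probability that there is only one
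block.
\end{rem}

\section{Proofs}

\subsection{Proof for the remaining blocks}\label{sub:exact}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
The first identity in \eqref{mass} is the multinomial expansion of
$(\sum_{j\ge r}p_j)^k$. The second follows from the binomial series, since
$s_r<1$.

The event $R_n=m$ is impossible unless $l\ge1$ and no part of $m$ exceeds $l$.
When these conditions hold, the event says exactly that the block sizes of
$\Pi_n$ are the parts of $m$ together with one further part $l$. By \eqref{EP},
its probability is
\begin{equation*}
\frac{n!}{\alpha(1+\theta)_{n-1}}\,\mu(m)\,\frac{p_l}{m_l+1}
=c_n\,\mu(m)W_n(m).\qedhere
\end{equation*}
\end{proof}

\subsection{Proof for the smallest size}\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j\ge2$ we have $(j-1)(j+1)^2\ge j^3$, and hence
\begin{equation*}
1\le\frac{p_j}{p_{j+1}}=\frac{j+1}{j-\alpha}\le\frac{j+1}{j-1}
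\le\Bigl(\frac{j+1}{j}\Bigr)^3.
\end{equation*}
Multiplying these inequalities gives $1\le p_l/p_n\le(n/l)^3$ for
$2\le l\le n$.

Let $n\ge2$, $m\in\M_2$ and $l=n-t(m)$. If $W_n(m)\ne0$, then $l$ is the
largest of $k(m)+1$ parts with total $n$, so $l\ge n/(k(m)+1)$. Also $l\ge2$,
because either $l=n$ or $l$ is at least as large as a part of $m$. Thus
\begin{equation}
0\le W_n(m)\le(k(m)+1)^3.
\label{dom}
\end{equation}
If $n>2t(m)$, then $l$ exceeds every part of $m$, so $W_n(m)=p_l/p_n$ and
\begin{equation}
1\le W_n(m)\le\bigl(1-t(m)/n\bigr)^{-3}.
\label{point}
\end{equation}
Therefore $|W_n(m)-1|$ tends to zero for each $m\in\M_2$ and never exceeds
$(k(m)+1)^3$. By \eqref{mass} and the ratio test,
\begin{equation*}
\sum_{m\in\M_2}(k(m)+1)^3\mu(m)
=\sum_{k\ge0}(k+1)^3\frac{(\beta)_k}{k!}(1-\alpha)^k<\infty.
\end{equation*}
Dominated convergence now gives
\begin{equation*}
\varepsilon_n:=\sum_{m\in\M_2}\mu(m)\,|W_n(m)-1|\longrightarrow0.
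\end{equation*}
For every $2\le r\le n$ we have $\M_r\subset\M_2$, so \eqref{event} and
Lemma~\ref{lem:exact} yield
\begin{equation}
\Bigl|\frac{\PP(S_n\ge r)}{c_n}-(1-s_r)^{-\beta}\Bigr|
=\Bigl|\sum_{m\in\M_r}\mu(m)\bigl(W_n(m)-1\bigr)\Bigr|\le\varepsilon_n.
\label{final}
\end{equation}
Since $(1-s_r)^{-\beta}\ge1$, the relative error is also at most
$\varepsilon_n$. Together with \eqref{cn} and $1-s_r=\sum_{j<r}p_j$, this
proves \eqref{main}. Finally, \eqref{main2} follows because $s_r\to0$ as
$r\to\infty$.
\end{proof}

\subsection{Proof for the error bound}\label{sub:rate}

\begin{proof}[Proof of Proposition~\ref{pro:rate}]
For $n\ge2$ and $m\in\M_2$, write $k=k(m)$ and $x=t(m)/n$. We claim that
\begin{equation}
|W_n(m)-1|\le2(k+1)^3\min\{x,1\}\le2(k+1)^3\sum_{j\ge2}m_j\min\{j/n,1\}.
\label{lip}
\end{equation}
The first inequality is trivial for $m=0$, since $W_n(0)=1$, and it follows
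from \eqref{dom} when $x\ge1/2$. If $k\ge1$ and $x<1/2$, it follows from
\eqref{point}, because convexity gives $(1-x)^{-3}-1\le14x$ on $[0,1/2]$, while
$2(k+1)^3\ge16$. The second inequality is the subadditivity of
$x\mapsto\min\{x,1\}$.

For $j\ge2$ and $k\ge1$, lowering $m_j$ by one in the multinomial expansion
shows that
\begin{equation*}
\sum_{m\in\M_2,\ k(m)=k}m_j\,\mu(m)
=\frac{(\beta)_k}{(k-1)!}\,(1-\alpha)^{k-1}p_j.
\end{equation*}
Summing \eqref{lip} against $\mu$ therefore gives
\begin{equation*}
\varepsilon_n\le
2\Biggl\{\sum_{k\ge1}(k+1)^3\frac{(\beta)_k}{(k-1)!}(1-\alpha)^{k-1}\Biggr\}
\Biggl\{\frac1n\sum_{j=2}^{n}jp_j+\sum_{j>n}p_j\Biggr\}.
\end{equation*}
The series in $k$ converges. By \eqref{sibuya},
$p_j\sim\alpha j^{-1-\alpha}/\Gamma(1-\alpha)$, so the last factor is
$O(n^{-\alpha})$. Hence $\varepsilon_n=O(n^{-\alpha})$, and the first assertion
follows from \eqref{final} and \eqref{cn}.

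Next, put $Z=\PP(S_n\ge r)/c_n$ and $B=(1-s_r)^{-\beta}\ge1$. The left side of
\eqref{tv} is
\begin{equation*}
\sum_{m\in\M_r}\mu(m)\Bigl|\frac{W_n(m)}{Z}-\frac1B\Bigr|
\le\frac{|B-Z|}{B}+\frac1B\sum_{m\in\M_r}\mu(m)|W_n(m)-1|
\le2\varepsilon_n,
\end{equation*}
which proves \eqref{tv}.

Finally, $\PP(S_n\ge n)=c_n$ and $s_n\sim n^{-\alpha}/\Gamma(1-\alpha)$. At
$r=n$, the left side of \eqref{main} divided by the right side is therefore
\begin{equation*}
(1-s_n)^\beta\bigl(1+O(n^{-1})\bigr)
=1-\frac{\beta+o(1)}{\Gamma(1-\alpha)}\,n^{-\alpha}.\qedhere
\end{equation*}
\end{proof}

\end{document}
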